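\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EBC}{\mathsf{EBC}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Continuous Dual Maximizers for Entropy-Regularized Barycenters on Noncompact Spaces:\\ A Sharp Moment Condition}
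\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider entropy-regularized Wasserstein barycenters with a fixed reference measure $\eta$. On compact spaces, the dual problem is known to have continuous maximizers. We remove compactness and determine what must replace it. For the cost $d^q$, $q>1$, on any separable metric space and for any reference probability, continuous maximizers exist and the barycenter has a continuous positive density, provided that each input integrates $\exp(t\,d(o,\cdot)^{q-1})$ for some $t>0$. In Euclidean space, this condition is necessary and sufficient for the conclusion to hold for every $\eta$. It is also sharp for the Lebesgue reference. The proof rests on an exact solvability criterion for the barycentric Schr\"odinger system, which needs neither a topology nor a finite optimal value. Whenever the value is finite, every maximizing sequence converges in measure, up to constants, to a solution of this system. The existence and continuity results cover general coercive costs and doubly regularized barycenters.
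\end{abstract}

\section{Introduction}\label{sec:introduction}

A Wasserstein barycenter summarizes probability measures $\nu_1,\ldots,\nu_p$ by a single measure to which they can all be transported cheaply \cite{agueh}. In computations, the transport plans are usually penalized by their relative entropy \cite{cuturi,benamou}. In the \emph{fixed-reference} model, the entropy of the $i$th plan is taken relative to $\nu_i\otimes\eta$, where $\eta$ is given in advance. The plans and the barycenter can then be read off from maximizers of the dual problem, if these exist.

Li, Genevay, Yurochkin, and Solomon proved value duality for this model \cite{li}. Gamage showed that the dual supremum is attained by continuous potentials when the spaces are compact and the costs are continuous, and proposed the noncompact case, under moment or coercivity assumptions, as the next problem \cite[Theorem~5.3 and Section~7]{gamage}. For smooth costs on a convex body with Lebesgue reference, continuous attainment had been obtained by Chizat, in the wider family of doubly regularized barycenters \cite[Proposition~2.6]{chizat}. He also remarks that integrability conditions can replace compactness. Di Marino and Gerolin treat bounded costs on Polish spaces and outline an extension to barycenters \cite{dimarino}. Janati, Cuturi, and Gramfort study entropic barycenters for the quadratic cost within the class of sub-Gaussian measures \cite{janati}.

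More is known for transport between two prescribed marginals. Integrable potentials exist for nonnegative integrable costs \cite{nutz}, and Brannan and Gerolin show that all normalized maximizing sequences converge to them \cite{brannan}. Ghosal, Nutz, and Bernton solve the Schr\"odinger system for nonnegative continuous costs on a class of spaces including $\R^N$, even when the value is infinite \cite{ghosal}. These theorems give measurable potentials. They also take both marginals as data, whereas here the common marginal is unknown and has to be controlled.

Our main result, Theorem~\ref{thm:main}, proves continuous dual attainment on separable metric spaces for a class of unbounded costs. It contains the compact case. For the cost $d(x,y)^q$ with $q>1$ and an arbitrary reference probability, the only hypothesis is
\begin{equation}\label{eq:intro}
\int e^{t\,d(o,x)^{q-1}}\dd\nu_i(x)<\infty
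\qquad\text{for some }t>0\text{ and all }i,
\end{equation}
where $o$ is a base point. The number $t$ may be arbitrarily small, whatever the regularization parameter. For the quadratic cost, exponential tails are therefore enough.

This condition cannot be weakened. In $\R^N$, for \emph{every} input that violates it, continuous attainment fails for some smooth, compactly supported reference. It also fails for the Lebesgue reference and some smooth, compactly supported second input (Theorem~\ref{thm:sharp}). This yields an exact characterization of \eqref{eq:intro} (Corollary~\ref{cor:characterization}). The failure is confined to the boundaries of the supports: in their interiors, continuity holds with no moment assumption (Theorem~\ref{thm:interior}).

The uniform bounds and the Arzel\`a--Ascoli argument of \cite{gamage} are not available in this setting, so we separate existence from regularity. We first construct measurable potentials under a necessary and sufficient condition (Theorem~\ref{thm:solvability}). As in \cite{ghosal}, we discretize and pass to the limit, but our compactness comes from a quantile normalization and an estimate on the unknown marginal. We then show that the barycenter inherits the tail bounds of the inputs, however heavy the tails of the reference probability are. This gives continuity by dominated convergence.

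Sections~\ref{sec:barycenter} and~\ref{sec:duality} set up the primal and dual problems. Section~\ref{sec:measurable} constructs measurable potentials, Section~\ref{sec:continuous} proves their continuity, and Section~\ref{sec:sharp} establishes sharpness. Section~\ref{sec:conclusions} records what remains open.

\section{The Fixed-Reference Barycenter Problem}\label{sec:barycenter}

Fix $p\ge2$, $\epsilon>0$, and positive weights $\lambda_1,\ldots,\lambda_p$ with sum one. Let $(X_i,\nu_i)$ be probability spaces, let $(Y,\eta)$ be a nonzero $\sigma$-finite measure space, and let $c_i:X_i\times Y\to\R$ be measurable for the product $\sigma$-algebra. Put
\[
\xi_i:=\nu_i\otimes\eta,\qquad k_i:=e^{-c_i/\epsilon},\qquad \zeta_i:=k_i\xi_i .
\]
When we discuss optimal values, we assume
\begin{equation}\label{eq:finite}
\zeta_i(X_i\times Y)<\infty,\qquad i=1,\ldots,p.
\end{equation}
This holds if $\eta$ is finite and the costs are bounded below. It also holds for Lebesgue measure on $\R^N$ and the costs $|x-y|^q$, $q>0$.

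For a probability $\gamma$ and a finite measure $\zeta$, let $\KL(\gamma\mid\zeta)=\int\log(\mathrm d\gamma/\mathrm d\zeta)\dd\gamma$ if $\gamma\ll\zeta$, and $+\infty$ otherwise. The negative part of the integrand is always $\gamma$-integrable, because $r(\log r)^-\le1$.

\begin{definition}[Primal Problem]
A tuple $\bgamma=(\gamma_1,\ldots,\gamma_p)$ of probabilities on the spaces $X_i\times Y$ is \emph{feasible} if $\gamma_i$ has first marginal $\nu_i$ and the second marginals coincide. We set
\[
\F_\epsilon(\bgamma):=\epsilon\sum_{i=1}^p\lambda_i\KL(\gamma_i\mid\zeta_i),
\qquad
\EBC_{\epsilon,\eta}:=\inf_{\bgamma\text{ feasible}}\F_\epsilon(\bgamma).
\]
If this value is finite, the second marginal of a minimizer is called the \emph{barycenter}.
\end{definition}

When the value is finite, strict convexity allows at most one minimizer. If $\eta$ is a probability and the costs are bounded below, then
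$\F_\epsilon(\bgamma)=\sum_i\lambda_i[\int c_i\dd\gamma_i+\epsilon\KL(\gamma_i\mid\xi_i)]$,
which is the objective of \cite{gamage}.

Whenever continuity is discussed, the spaces are separable metric spaces with their Borel $\sigma$-algebras, and the costs are continuous. As in \cite{gamage}, we then replace $X_i$ by $\spt\nu_i$ and $Y$ by $\spt\eta$. Continuity of a potential or a density thus means continuity on the whole support.

\section{Dual Formulation}\label{sec:duality}

Let $\A$ consist of the families $(\bphi,\bpsi)$ of real-valued measurable functions such that $\phi_i\in L^1(\nu_i)$ and $\sum_i\lambda_i\psi_i=0$ $\eta$-a.e. In the metric setting, $\A_C$ denotes the continuous families in $\A$. On compact spaces this is the class used in \cite{gamage}. The dual functional is
\[
J_\epsilon(\bphi,\bpsi):=\sum_{i=1}^p\lambda_i\left[\int\phi_i\dd\nu_i-\epsilon\int e^{(\phi_i(x)+\psi_i(y))/\epsilon}\dd\zeta_i(x,y)\right]\in[-\infty,\infty).
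\]
It is unchanged by the \emph{gauge transformations} $(\phi_i,\psi_i)\mapsto(\phi_i-a_i,\psi_i+a_i)$, where the constants satisfy $\sum_i\lambda_ia_i=0$.

For nonnegative measurable functions, define
\[
K_if(y):=\int f(x)k_i(x,y)\dd\nu_i(x),\qquad
K_i^*g(x):=\int g(y)k_i(x,y)\dd\eta(y).
\]
Given potentials $(\bphi,\bpsi)$, we always write
\[
f_i:=e^{\phi_i/\epsilon},\qquad g_i:=e^{\psi_i/\epsilon},\qquad A_i:=K_if_i .
\]

\begin{definition}[Barycentric Schr\"odinger System]
Let $\theta>0$. A real-valued measurable family $(\bphi,\bpsi)$ is a \emph{solution} if, almost everywhere and for each $i$,
\begin{equation}\label{eq:system}
f_i\,K_i^*g_i=1,\qquad g_iA_i=\rho:=\prod_{j=1}^pA_j^{\theta\lambda_j}.
\end{equation}
Its \emph{plans} are $\gamma_i:=f_ig_i\zeta_i$. They have marginals $\nu_i$ and $\nu:=\rho\eta$.
\end{definition}

The fixed-reference model corresponds to $\theta=1$. In that case \eqref{eq:system} says exactly that the plans are feasible and that $\sum_i\lambda_i\psi_i=0$. The value $\theta=\epsilon/\tau$ gives the optimality system of the doubly regularized barycenter with outer parameter $\tau$ \cite{chizat}. We keep $\theta$ general unless stated otherwise.

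The following estimate extends the gap identity of \cite[Lemma~4.1]{gamage}. The new point is that the target potentials are automatically integrable.

\begin{lemma}[Primal--Dual Gap]\label{lem:gap}
Assume \eqref{eq:finite}. Let $\bgamma$ be feasible with $\F_\epsilon(\bgamma)<\infty$, and let $(\bphi,\bpsi)\in\A$ satisfy $J_\epsilon(\bphi,\bpsi)>-\infty$. With $r_i:=\mathrm d\gamma_i/\mathrm d\zeta_i$,
\[
\F_\epsilon(\bgamma)-\epsilon-J_\epsilon(\bphi,\bpsi)\ge\epsilon\sum_{i=1}^p\lambda_i\int\bigl(\sqrt{r_i}-\sqrt{f_ig_i}\bigr)^2\dd\zeta_i .
\]
In particular, $\epsilon+\sup_\A J_\epsilon\le\EBC_{\epsilon,\eta}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the common marginal and put $s_i=(\phi_i+\psi_i)/\epsilon$. The inequality $r_is_i\le r_i\log r_i-r_i+e^{s_i}$ shows that $s_i^+\in L^1(\gamma_i)$. Hence $\psi_i^+\in L^1(\nu)$ for all $i$. The zero-sum condition then gives $\psi_i\in L^1(\nu)$ and $\sum_i\lambda_i\int\psi_i\dd\nu=0$. The left-hand side of the claim is therefore
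\[
\epsilon\sum_i\lambda_i\int\bigl[r_i\log r_i-r_is_i-r_i+e^{s_i}\bigr]\dd\zeta_i .
\]
Finally, $\log t\le t-1$ with $t=\sqrt{b/r}$ gives $r\log(r/b)-r+b\ge(\sqrt r-\sqrt b)^2$.
\end{proof}

\begin{lemma}[Solutions and Maximizers]\label{lem:verification}
Assume \eqref{eq:finite} and let $\theta=1$.
\begin{enumerate}
\item[(i)] A solution with $\phi_i^+\in L^1(\nu_i)$ for all $i$ belongs to $\A$, and its plans satisfy $\F_\epsilon(\bgamma)=\epsilon+J_\epsilon(\bphi,\bpsi)<\infty$. Thus it maximizes $J_\epsilon$ on $\A$, and its plans are optimal.
\item[(ii)] In the metric setting, any maximizer of $J_\epsilon$ on $\A_C$ is a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\phi_i+\psi_i=\epsilon\log(\mathrm d\gamma_i/\mathrm d\zeta_i)$, its negative part is $\gamma_i$-integrable. Hence $\psi_i^-\in L^1(\nu)$ for all $i$, and the zero-sum condition gives $\psi_i\in L^1(\nu)$. It follows that $\phi_i^-\in L^1(\nu_i)$. Both sides of the asserted identity now equal $\sum_i\lambda_i\int\phi_i\dd\nu_i$. Optimality follows from Lemma~\ref{lem:gap}.

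(ii) The maximum is at least $J_\epsilon(0,0)>-\infty$, so the measures $f_ig_i\zeta_i$ are finite. Let $b$ be bounded and continuous. Differentiating along $\phi_i+tb$ at $t=0$ shows that the $i$th measure has first marginal $\nu_i$. Differentiating along $(\psi_i+tb/\lambda_i,\psi_j-tb/\lambda_j)$ shows that the second marginals agree.
\end{proof}

\section{Existence of Measurable Potentials}\label{sec:measurable}

We begin with the normalized case
\begin{equation}\label{eq:normalized}
\eta(Y)=1,\qquad K_i1=1,\qquad i=1,\ldots,p.
\end{equation}
The kernel $k_i$ remains measurable when the $\sigma$-algebra of $X_i$ is replaced by one generated by a suitable sequence of sets. The first $n$ sets define a finite partition of $X_i$. We ignore its null cells and call a function a \emph{step function} if it is constant on each cell. For $x$ in a cell $E$, set
\[
k_i^n(x,y):=\frac{K_i1_E(y)}{\nu_i(E)}>0,
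\]
and let $K_i^n$ be the operator with this kernel. By martingale convergence, $k_i^n\to k_i$ a.e.\ and in $L^1(\xi_i)$. Also $K_i^nf=K_if$ for step functions, and in particular $K_i^n1=1$.

\begin{lemma}[Finite Approximation]\label{lem:finite}
Assume \eqref{eq:normalized}. For each $n$, the system with kernels $k_i^n$ has a solution $(\bphi^n,\bpsi^n)$ in which the $\phi_i^n$ are step functions.
\end{lemma}

\begin{proof}
We restrict the dual functional of \cite{chizat} to step functions:
\[
G(\boldsymbol u):=\sum_i\lambda_i\int u_i\dd\nu_i-\frac1\theta\log\int\prod_i(K_ie^{u_i})^{\theta\lambda_i}\dd\eta .
\]
By \eqref{eq:normalized}, this is a finite and differentiable function of finitely many variables. It does not change when a constant is added to any $u_i$, so we may impose $\max u_i=0$. Then $K_ie^{u_i}\ge\min_EK_i1_E>0$, and therefore $G(\boldsymbol u)\le\sum_i\lambda_i\int u_i\dd\nu_i+C_n$ for a constant $C_n$. The right-hand side tends to $-\infty$ when any value of any $u_i$ does. Thus $G$ has a maximizer.

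Add a constant to the maximizer so that the last integral in $G$ equals one. Put $f_i=e^{u_i}$, $\rho=\prod_jA_j^{\theta\lambda_j}$, and $g_i=\rho/A_i$. The derivative with respect to the value of $u_i$ on a cell $E$ vanishes, which gives
$\nu_i(E)=\int g_iK_i(f_i1_E)\dd\eta$.
This is the equation $f_i(K_i^n)^*g_i=1$ on $E$.
\end{proof}

\begin{lemma}[Compactness in Measure]\label{lem:compactness}
Assume \eqref{eq:normalized}. Along a subsequence, the densities $Q_i^n:=f_i^ng_i^nk_i^n$ converge a.e.\ and in $L^1(\xi_i)$ to the plan densities of a solution with kernels $k_i$.
\end{lemma}

\begin{proof}
Call a sequence of positive functions $w_n$ on a probability space \emph{bounded above in measure} if the measure of $\{w_n>L\}$ tends to zero as $L\to\infty$, uniformly in $n$. Call it \emph{bounded below in measure} if $1/w_n$ has this property.

We use the following consequence of positivity. If $w_n\ge0$ and $\nu_i(w_n\ge a)\ge\delta$ for fixed $a,\delta>0$, then $K_i^nw_n$ is bounded below in measure. Indeed,
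$K_i^nw_n(y)\ge at\,(\delta-\nu_i\{x:k_i^n(x,y)<t\})$ for $t>0$, so
\begin{equation}\label{eq:positivity}
\eta\bigl(K_i^nw_n<at\delta/2\bigr)\le\frac2\delta\,\xi_i(k_i^n<t).
\end{equation}
The right-hand side tends to zero with $t$, uniformly in $n$, because the positive functions $k_i^n$ converge in measure to $k_i>0$. The same argument applies to $(K_i^n)^*$.

\emph{Step 1: Normalization.} Multiply $f_i^n$ by a positive constant, and divide $g_i^n$ by the same constant, so that
\[
\nu_i(f_i^n>1)\le\frac1{4p}\le\nu_i(f_i^n\ge1).
\]
The plans and their common marginal $\nu^n=\rho^n\eta$ do not change. With $A_i^n=K_i^nf_i^n$, we now have
\[
g_i^nA_i^n=\rho^n=\kappa_n\prod_j(A_j^n)^{\theta\lambda_j}
\]
for some $\kappa_n>0$. By \eqref{eq:positivity}, each $A_i^n$ is bounded below in measure. Since $\int\rho^n\dd\eta=1$, the numbers $\kappa_n$ are bounded above.

From $K_i^n1=1$ we get $K_i^n(f_i^n1_{\{f_i^n>L\}})\ge A_i^n-L$. On $\{A_i^n>2L\}$, this is at least $A_i^n/2$. Multiplying by $g_i^n$ and integrating gives
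\begin{equation}\label{eq:key}
\nu^n(A_i^n>2L)\le2\,\nu_i(f_i^n>L).
\end{equation}
Taking $L=1$, we see that $\{\max_iA_i^n\le2\}$ has $\nu^n$-measure at least $1/2$. On this set $\rho^n\le2^\theta\kappa_n$. Hence $\kappa_n\ge2^{-\theta-1}$.

\emph{Step 2: Uniform integrability.} The sequence $\rho^n$ is bounded below in measure by Step~1, and above in measure by Markov's inequality. The product formula then shows that each $A_i^n$ is bounded above in measure. Thus $g_i^n=\rho^n/A_i^n$ is bounded above and below in measure. Applying \eqref{eq:positivity} to $1/f_i^n=(K_i^n)^*g_i^n$, we find that $f_i^n$ is bounded above in measure.

By \eqref{eq:key},
$\nu^n(\rho^n>\kappa_n(2L)^\theta)\le2\sum_i\nu_i(f_i^n>L)$.
Therefore $(\rho^n)$ is uniformly integrable, and
\[
\Delta(L):=\sup_{n,i}\bigl[\nu_i(f_i^n>L)+\nu^n(g_i^n>L)\bigr]\longrightarrow0
\qquad\text{as }L\to\infty .
\]
For each measurable $H\subset X_i\times Y$, we have
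$\int_HQ_i^n\dd\xi_i\le\Delta(L)+L^2\int_Hk_i^n\dd\xi_i$.
So $(Q_i^n)$ is uniformly integrable too.

\emph{Step 3: Convergence of the target potentials.} As operators from $L^\infty(\nu_i)$ to $L^1(\eta)$, the $K_i^n$ have finite rank and $\|K_i^n-K_i\|\le\|k_i^n-k_i\|_{L^1}$. Hence $K_i$ is compact, and for fixed $L$ the sequence $K_i^n(f_i^n\wedge L)$ is relatively compact in $L^1(\eta)$. Moreover,
\[
\int g_i^n\bigl[A_i^n-K_i^n(f_i^n\wedge L)\bigr]\dd\eta\le\nu_i(f_i^n>L)\le\Delta(L).
\]
The bracket is nonnegative and $g_i^n$ is bounded below in measure. So the bracket tends to zero in measure as $L\to\infty$, uniformly in $n$. It follows that $(A_i^n)$ is totally bounded for the complete metric of convergence in measure.

Pass to a subsequence along which $\kappa_n\to\kappa\in(0,\infty)$ and $A_i^n\to A_i^\infty$ a.e. The bounds in measure give $0<A_i^\infty<\infty$ a.e. Then, almost everywhere,
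\[
\rho^n\to\rho:=\kappa\prod_j(A_j^\infty)^{\theta\lambda_j},
\qquad g_i^n\to g_i:=\rho/A_i^\infty .
\]

\emph{Step 4: Convergence of the source potentials.} For fixed $L$, the functions $B_{i,L}^n:=(K_i^n)^*(g_i^n\wedge L)$ converge in $L^1(\nu_i)$ to $K_i^*(g_i\wedge L)$, which is positive and a.e.\ finite. In addition,
\[
f_i^nB_{i,L}^n\le1,\qquad\int(1-f_i^nB_{i,L}^n)\dd\nu_i\le\nu^n(g_i^n>L)\le\Delta(L).
\]
Thus $\log f_i^n+\log B_{i,L}^n\to0$ in measure as $L\to\infty$, uniformly in $n$. Consequently $(\log f_i^n)$ is Cauchy in measure. Along a further subsequence, $f_i^n\to f_i\in(0,\infty)$ a.e.

Vitali's theorem gives $Q_i^n\to f_ig_ik_i$ in $L^1(\xi_i)$. Taking marginals yields $f_iK_i^*g_i=1$ and $g_iK_if_i=\rho$, so that $K_if_i=A_i^\infty$. Replacing $(f_i,g_i)$ by $(\kappa^{1/\theta}f_i,\kappa^{-1/\theta}g_i)$ gives a solution of \eqref{eq:system}.
\end{proof}

\begin{theorem}[Exact Solvability Criterion]\label{thm:solvability}
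The system \eqref{eq:system} has a solution if and only if there are measurable functions $h_i:X_i\to(0,\infty)$ such that
\begin{equation}\label{eq:criterion}
Z:=\int_Y\prod_{i=1}^p(K_ih_i)^{\theta\lambda_i}\dd\eta<\infty .
\end{equation}
In particular, if $\eta$ is finite and the costs are bounded below, a solution exists for arbitrary inputs.
\end{theorem}

\begin{proof}
A solution satisfies \eqref{eq:criterion} with $h_i=f_i$ and $Z=1$. Conversely, assume \eqref{eq:criterion}. The functions $K_ih_i$ are positive, so they are all finite outside a null set, which we remove. The data
\[
\bar k_i(x,y):=\frac{h_i(x)k_i(x,y)}{K_ih_i(y)},\qquad
\bar\eta:=\frac1Z\prod_i(K_ih_i)^{\theta\lambda_i}\,\eta
\]
satisfy \eqref{eq:normalized}. Let $\bar f_i,\bar A_i,\bar\rho$ belong to the solution given by Lemma~\ref{lem:compactness}, and put $f_i:=Z^{-1/\theta}h_i\bar f_i$. Then $A_i=Z^{-1/\theta}(K_ih_i)\bar A_i$. With $\rho:=\prod_jA_j^{\theta\lambda_j}$ and $g_i:=\rho/A_i$, we obtain
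\[
\rho\eta=\bar\rho\bar\eta,\qquad \frac{f_ik_i}{A_i}=\frac{\bar f_i\bar k_i}{\bar A_i}.
\]
The two families therefore have the same plans. Their first marginals are the $\nu_i$, so $f_iK_i^*g_i=1$. For the last assertion, take $h_i=1$.
\end{proof}

We now return to the optimization problem. The use of the gap to control maximizing sequences follows the two-marginal argument of \cite{brannan}.

\begin{theorem}[Duality and Maximizing Sequences]\label{thm:duality}
Assume \eqref{eq:finite} and let $\theta=1$.
\begin{enumerate}
\item[(i)] There is a solution $(\bphi^*,\bpsi^*)$ whose plans satisfy
\[
\F_\epsilon(\bgamma^*)=\EBC_{\epsilon,\eta}=\epsilon+\sup_\A J_\epsilon\in(-\infty,+\infty].
\]
\item[(ii)] Suppose that this value is finite, and let $\nu$ be the barycenter. After gauge transformations, every maximizing sequence in $\A$ converges to $(\bphi^*,\bpsi^*)$ in measure, with respect to $\nu_i$ and $\nu$.
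\item[(iii)] Suppose that
\begin{equation}\label{eq:integrable}
\eta\Bigl\{y:\int c_i(x,y)^+\dd\nu_i(x)<\infty\Bigr\}>0,\qquad i=1,\ldots,p.
\end{equation}
Then the solutions are exactly the maximizers of $J_\epsilon$ on $\A$. They are unique up to gauge transformations and null sets.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\prod_i(K_i1)^{\lambda_i}\le\sum_i\lambda_iK_i1$, the preceding construction applies with $h_i=1$. The normalization then divides $k_i$ by a function of $y$ alone, so it commutes with averaging over cells. Undoing it, we obtain solutions $(\bphi^n,\bpsi^n)$ for the cell averages $k_i^n$ of the original kernels. The $\phi_i^n$ are step functions. Along a subsequence, the plan densities $Q_i^n$ converge a.e.\ to those of a solution $(\bphi^*,\bpsi^*)$.

Because $K_i^nf_i^n=K_if_i^n$, the dual value of $(\bphi^n,\bpsi^n)$ is the same for $k_i^n$ and for $k_i$. Lemma~\ref{lem:verification}(i), applied to $k_i^n$, gives
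\[
\epsilon+J_\epsilon(\bphi^n,\bpsi^n)=\epsilon\sum_i\lambda_i\int Q_i^n\log(Q_i^n/k_i^n)\dd\xi_i .
\]
We have $\int Q_i^n\dd\xi_i=1$ and $\int k_i^n\dd\xi_i=\int k_i\dd\xi_i$. Fatou's lemma for the nonnegative functions $Q_i^n\log(Q_i^n/k_i^n)-Q_i^n+k_i^n$ thus yields $\F_\epsilon(\bgamma^*)\le\epsilon+\sup_\A J_\epsilon$. Lemma~\ref{lem:gap} turns this into the claimed equalities.

(ii) Let $u_i^n$ and $v_i^n$ be the differences between the members of a maximizing sequence and $\phi_i^*$, $\psi_i^*$. By Lemma~\ref{lem:gap}, $u_i^n(x)+v_i^n(y)\to0$ in $\zeta_i$-measure, hence in $(\nu_i\otimes\nu)$-measure. By Fubini's theorem, there are points $y_{i,n}$ with
\[
\int1\wedge|u_i^n(x)+v_i^n(y_{i,n})|\dd\nu_i(x)\to0 .
\]
Put $a_{i,n}=-v_i^n(y_{i,n})$. Then $u_i^n-a_{i,n}\to0$ and $v_i^n+a_{i,n}\to0$ in measure. Since $\sum_i\lambda_iv_i^n=0$, the mean $\sum_i\lambda_ia_{i,n}$ tends to zero. Subtracting it from each $a_{i,n}$ gives the required gauge transformations.

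(iii) Take any solution and fix $i$. By \eqref{eq:integrable}, there are $L<\infty$ and a set $S$ with $0<\eta(S)<\infty$ on which $\int c_i^+\dd\nu_i\le L$ and $\psi_i\ge-L$. Jensen's inequality gives
\[
\phi_i(x)=-\epsilon\log K_i^*g_i(x)\le L-\epsilon\log\eta(S)+\frac1{\eta(S)}\int_Sc_i(x,y)^+\dd\eta(y).
\]
Hence $\phi_i^+\in L^1(\nu_i)$. By Lemma~\ref{lem:verification}(i), the value is finite and the solution is a maximizer. Part (ii), applied to a constant sequence, shows that each maximizer is a gauge transform of $(\bphi^*,\bpsi^*)$, and hence a solution.
\end{proof}

\section{Existence of Continuous Dual Maximizers}\label{sec:continuous}

From now on we work in the metric setting. We call a solution \emph{continuous} if all the functions $\phi_i$, $\psi_i$, and $\rho$ have continuous real-valued versions. For this it suffices that $A_i$ and $K_i^*g_i$, which are positive everywhere, be finite and continuous. Indeed, we may then take
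\[
\phi_i=-\epsilon\log K_i^*g_i,\qquad\rho=\prod_jA_j^{\theta\lambda_j}>0,\qquad\psi_i=\epsilon\log(\rho/A_i).
\]
For nonempty open sets $V\subset Y$ and $U\subset X_i$, define the lower semicontinuous functions
\[
\omega_{i,V}(x):=\sup_{y,y'\in V}|c_i(x,y)-c_i(x,y')|,\qquad
\omega_i^U(y):=\sup_{x,x'\in U}|c_i(x,y)-c_i(x',y)|.
\]

\begin{lemma}[Local Continuity Criterion]\label{lem:local}
Consider any solution. If $e^{\omega_{i,V}/\epsilon}\in L^1(\nu_i)$, then $A_i$ is finite and continuous on $V$. If $e^{\omega_i^U/\epsilon}\in L^1(\nu)$, then $K_i^*g_i$ is finite and continuous on $U$.
\end{lemma}

\begin{proof}
Put $W=e^{\omega_{i,V}/\epsilon}$. Since $\gamma_i$ has first marginal $\nu_i$,
\[
\int g_iK_i(f_iW)\dd\eta=\int W\dd\nu_i<\infty .
\]
As $\eta(V)>0$, some $y_0\in V$ satisfies $K_i(f_iW)(y_0)<\infty$. For all $y\in V$ we have $f_i(x)k_i(x,y)\le f_i(x)W(x)k_i(x,y_0)$, and dominated convergence proves the first claim. The second follows by exchanging the two marginals.
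\end{proof}

The second condition involves the unknown measure $\nu$. To control it, write $|x|$ and $|y|$ for the distances to fixed base points, chosen before the spaces are restricted to the supports. Assume that there are $q,a,C>0$ such that
\begin{gather}
a|y|^q-C(1+|x|^q)\le c_i(x,y)\le C(1+|x|^q+|y|^q),\label{eq:growth}\\
\int e^{-b|y|^q}\dd\eta(y)<\infty\qquad\text{for every }b>0.\label{eq:reference}
\end{gather}
Every finite measure satisfies \eqref{eq:reference}, and so does Lebesgue measure on $\R^N$.

\begin{lemma}[Tails of the Barycenter]\label{lem:tails}
Assume \eqref{eq:growth} and \eqref{eq:reference}. Then a solution exists. For each solution, there are $C_0,L,b>0$ such that, almost everywhere,
\begin{equation}\label{eq:rough}
f_i(x)\le e^{C_0(1+|x|^q)},\qquad A_i(y)\ge e^{-C_0(1+|y|^q)},
\end{equation}
and, for all $R\ge1$,
\begin{equation}\label{eq:tails}
\nu(|y|>LR)\le2\sum_{i=1}^p\nu_i(|x|>R)+C_0e^{-bR^q}.
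\end{equation}
\end{lemma}

\begin{proof}
For $h_i=e^{-C(1+|x|^q)/\epsilon}$ we have $K_ih_i\le e^{-a|y|^q/\epsilon}$, so Theorem~\ref{thm:solvability} applies. To get \eqref{eq:rough}, restrict the integrals $1/f_i=K_i^*g_i$ and $A_i=K_if_i$ to bounded sets of positive measure and use the upper bound in \eqref{eq:growth}.

By \eqref{eq:rough} and the lower bound in \eqref{eq:growth}, there is $C_1$ such that $f_i(x)k_i(x,y)\le\exp(C_1R^q-a|y|^q/\epsilon)$ whenever $R\ge1$ and $|x|\le R$. Put $\beta=a/(2\epsilon)$ and choose $L$ with $\beta L^q\ge C_1$. Then
\[
K_i(f_i1_{\{|x|\le R\}})(y)\le e^{-\beta|y|^q}\qquad\text{for }|y|>LR .
\]
Let $H_i:=\{y:K_i(f_i1_{\{|x|>R\}})(y)>A_i(y)/2\}$. Since $\rho=g_iA_i$,
\[
\nu(H_i)\le2\int g_iK_i(f_i1_{\{|x|>R\}})\dd\eta=2\nu_i(|x|>R).
\]
For a.e.\ $y$ with $|y|>LR$ outside $\bigcup_iH_i$, we have $A_i(y)\le2e^{-\beta|y|^q}$ for every $i$. The product formula then gives
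\[
\rho(y)\le2^\theta e^{-\theta\beta|y|^q}\le2^\theta e^{-\theta\beta(LR)^q/2}\,e^{-\theta\beta|y|^q/2}.
\]
Integrating with \eqref{eq:reference}, and enlarging $C_0$, proves \eqref{eq:tails}.
\end{proof}

For $s>0$, let $\E_s$ be the class of probabilities $\mu$ such that $\int e^{t|x|^s}\dd\mu<\infty$ for some $t>0$. Equivalently, $\mu(|x|\ge R)=O(e^{-tR^s})$ for some $t>0$. Our last assumption is that, for some $s\in(0,q]$ and some function $m$ with $m(\delta)\to0$ as $\delta\to0$,
\begin{equation}\label{eq:modulus}
|c_i(x,y)-c_i(x',y')|\le m(\delta)\,(1+|x|^s+|y|^s)
\end{equation}
whenever $d(x,x')+d(y,y')\le\delta\le1$.

Continuous costs on compact spaces satisfy \eqref{eq:growth} and \eqref{eq:modulus}. So does the cost $d(x,y)^q$, $q>1$, on any metric space, with $s=q-1$. Indeed, with a common base point, $2^{-q}|y|^q-|x|^q\le d(x,y)^q\le(|x|+|y|)^q$, and the left-hand side of \eqref{eq:modulus} is at most $q\delta(1+|x|+|y|)^{q-1}$.

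\begin{theorem}[Continuous Dual Attainment]\label{thm:main}
Let $X_i$ and $Y$ be separable metric spaces. Assume \eqref{eq:growth}, \eqref{eq:reference}, and \eqref{eq:modulus}, and let $\nu_1,\ldots,\nu_p\in\E_s$. Then there is $(\bphi^*,\bpsi^*)\in\A_C$ such that
\[
J_\epsilon(\bphi^*,\bpsi^*)=\sup_{\A}J_\epsilon=\EBC_{\epsilon,\eta}-\epsilon .
\]
This maximizer is unique up to gauge transformations, and its plans are the unique optimal plans. The barycenter belongs to $\E_s$ and has a continuous, strictly positive density with respect to $\eta$.

More generally, for every $\theta>0$, each solution of \eqref{eq:system} is continuous and has $\nu\in\E_s$.
\end{theorem}

\begin{proof}
Take a solution, which exists by Lemma~\ref{lem:tails}. Since $s\le q$, the estimate \eqref{eq:tails} shows that $\nu\in\E_s$. Choose $t>0$ such that $e^{t|\cdot|^s}$ is integrable for $\nu_1,\ldots,\nu_p$ and $\nu$. Then choose $\delta\in(0,1]$ with $m(\delta)\le\epsilon t$.

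Let $V\subset Y$ be an open ball of radius $\delta/2$. By \eqref{eq:modulus}, $\omega_{i,V}(x)/\epsilon\le C_V+t|x|^s$ for a finite constant $C_V$. Lemma~\ref{lem:local} shows that $A_i$ is finite and continuous on $V$. In the same way, $\omega_i^U(y)/\epsilon\le C_U+t|y|^s$ for each ball $U\subset X_i$ of radius $\delta/2$, so $K_i^*g_i$ is finite and continuous on $U$. These balls cover the spaces. Hence the solution is continuous and $\rho>0$ everywhere.

Now let $\theta=1$. Add the continuous, $\nu_i$-integrable function $C(1+|x|^q)$ to both $c_i$ and $\phi_i$. This preserves $\A$, $\A_C$, the system, and the plans, and it shifts the primal and dual objectives by the same constant. The new costs are at least $a|y|^q$, so they satisfy \eqref{eq:finite}. In particular, the original primal objective is well defined on feasible tuples. Condition \eqref{eq:integrable} holds because measures in $\E_s$ have moments of all orders. The remaining assertions follow from Theorem~\ref{thm:duality}.
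\end{proof}

\begin{corollary}[Doubly Regularized Barycenters]\label{cor:doubly}
Under the assumptions of Theorem~\ref{thm:main}, for every $\tau>0$, the dual functional of \cite{chizat},
\[
D(\bphi):=\sum_i\lambda_i\int\phi_i\dd\nu_i-\tau\log\int\prod_i\bigl(K_ie^{\phi_i/\epsilon}\bigr)^{\lambda_i\epsilon/\tau}\dd\eta ,
\]
has a continuous maximizer on $\prod_iL^1(\nu_i)$. It is unique up to adding a constant to each $\phi_i$.
\end{corollary}

\begin{proof}
Take a continuous solution with $\theta=\epsilon/\tau$. By \eqref{eq:rough}, $\phi_i^+\in L^1(\nu_i)$. Also
\[
\phi_i=\epsilon\log\frac{\mathrm d\gamma_i}{\mathrm d(\nu_i\otimes\nu)}+c_i+\epsilon\log A_i .
\]
Since $\nu_i,\nu\in\E_s$, the bounds \eqref{eq:growth} and \eqref{eq:rough} show that all three terms have $\gamma_i$-integrable negative parts. Thus $\phi_i\in L^1(\nu_i)$.

Let $u_i\in L^1(\nu_i)$, and let $\mathbb E_i$ denote conditional expectation given $y$ under $\gamma_i$. Then $K_i(f_ie^{u_i})=A_i\,\mathbb E_ie^{u_i}$. Two applications of Jensen's inequality give
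\[
\tau\log\int\prod_i(\mathbb E_ie^{u_i})^{\theta\lambda_i}\dd\nu
\ge\epsilon\sum_i\lambda_i\int\log\mathbb E_ie^{u_i}\dd\nu
\ge\epsilon\sum_i\lambda_i\int u_i\dd\nu_i .
\]
This says that $D(\bphi+\epsilon\boldsymbol u)\le D(\bphi)$. The conditional laws are equivalent to $\nu_i$, so equality forces each $u_i$ to be constant.
\end{proof}

In two situations continuity requires no moments. The second is an entropic counterpart of the interior regularity of Kantorovich potentials; see \cite{gangbo} and \cite[Section~4]{staudt}.

\begin{theorem}[Continuity Without Moments]\label{thm:interior}
Let the inputs be arbitrary, and consider any solution.
\begin{enumerate}
\item[(i)] If each $c_i$ is the sum of a bounded continuous function and a uniformly continuous function, then the solution is continuous. This includes $d^q$ for $0<q\le1$.
\item[(ii)] Suppose that all measures live on a separable, locally compact length space $M$, and that $c_i=\ell_i(d(x,y))$ with $\ell_i:[0,\infty)\to\R$ continuous and nondecreasing. Then $\psi_i$ and $\rho$ have versions that are continuous on the interior of $\spt\eta$ in $M$, and $\phi_i$ has a version that is continuous on the interior of $\spt\nu_i$.
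\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), $\omega_{i,V}$ and $\omega_i^U$ are bounded for all small balls, so Lemma~\ref{lem:local} applies.

In case (ii), both $A_i$ and $K_i^*g_i$ have the form $F(z)=\int k_i(w,z)\dd\mu(w)$, and $F$ is finite on a dense subset of the relevant interior $\Omega$. Since $F$ is finite somewhere, $\mu$ is finite on bounded sets. Fix $z_0\in\Omega$ and $r>0$ such that the closed ball $B$ of radius $3r$ about $z_0$ is compact and contained in $\Omega$. Cover $B$ by finitely many open balls of radius $r$ whose centers $z_j$, $j\ge1$, satisfy $F(z_j)<\infty$.

Let $w\notin B$, and join $z_0$ to $w$ by a path of length less than $d(w,z_0)+r$. It passes through a point $z'$ with $d(z',z_0)=3r$, and then $d(w,z')<d(w,z_0)-2r$. Hence some center satisfies
\[
d(w,z_j)\le d(w,z_0)-r\le d(w,z)\qquad\text{whenever }d(z,z_0)<r .
\]
For these $z$ and all $w\in M$, we conclude that
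\[
k_i(w,z)\le e^{-\ell_i(0)/\epsilon}1_B(w)+\sum_{j\ge1}k_i(w,z_j).
\]
The right-hand side is $\mu$-integrable, so $F$ is finite and continuous near $z_0$.
\end{proof}

\section{Sharpness of the Moment Condition}\label{sec:sharp}

In this section all measures live on $\R^N$, $N\ge1$, and $c_i(x,y)=|x-y|^q$ with $q>1$. We write $k$ for the common kernel. We first construct a measure on the unit ball that is very thin near the boundary, although distant points send most of their mass there.

\begin{lemma}[A Thin Boundary Layer]\label{lem:thin}
Let $\mu\in\P(\R^N)\setminus\E_{q-1}$, and put $S_n:=\{w:|w|\ge1-4^{-n}\}$. There are radii $R_n\ge2$ and a probability $\sigma$, with a density in $C^\infty(\R^N)$ and support equal to the closed unit ball, such that for all $n\ge1$,
\begin{gather}
\int_{S_n}k(z,w)\dd\sigma(w)\ge\frac12\int k(z,w)\dd\sigma(w)\qquad\text{if }|z|\ge R_n,\label{eq:layer}\\
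\mu(|z|\ge nR_n)\ge n\bigl[\sigma(S_n)+e^{-R_n^q}\bigr].\label{eq:thin}
\end{gather}
\end{lemma}

\begin{proof}
Put $r_n=4^{-n}$. For $n\ge0$, let $\chi_n$ be a smooth radial probability density that is positive exactly on $\{|w|<1-r_{n+1}\}$. For $n\ge1$, let $\beta_n>0$ be its integral over the ball $B(v,r_n/2)$, where $|v|=1$. This number does not depend on $v$. Set
\[
t_n:=q2^{-q}r_n/\epsilon,\qquad\alpha_n:=\beta_n^{-1}e^{-t_nR_n^{q-1}} .
\]
Since $\mu\notin\E_{q-1}$, the function $R\mapsto e^{t_nR^{q-1}}\mu(|z|\ge nR)$ is unbounded as $R\to\infty$. There are therefore arbitrarily large $R_n$ with $\mu(|z|\ge nR_n)\ge3n\alpha_n$. Choose them successively, so large that
\[
R_n\ge2,\qquad e^{-R_n^q}\le\alpha_n,\qquad\alpha_n\|\chi_n\|_{C^n}\le2^{-n},\qquad\alpha_1\le\tfrac14,\qquad\alpha_{n+1}\le\tfrac12\alpha_n .
\]
Put $\alpha_0=1-\sum_{n\ge1}\alpha_n$, and let $\sigma$ have density $\sum_{n\ge0}\alpha_n\chi_n$. This density is smooth and is positive exactly on the open unit ball. Since $\chi_j$ vanishes on $S_n$ for $j<n$, we have $\sigma(S_n)\le2\alpha_n$. This proves \eqref{eq:thin}.

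Let $|z|\ge R_n$ and $v=z/|z|$. The ball $B(v,r_n/2)$ lies in $S_n$, and its points are within distance $|z|-1+r_n/2$ of $z$. Points outside $S_n$ are at distance at least $|z|-1+r_n$. The $q$th powers of these two numbers differ by at least $q(r_n/2)(|z|/2)^{q-1}=\epsilon t_n|z|^{q-1}$. Hence
\[
\int_{S_n}k(z,\cdot)\dd\sigma\ge\alpha_n\beta_ne^{t_n|z|^{q-1}}\int_{S_n^c}k(z,\cdot)\dd\sigma\ge\int_{S_n^c}k(z,\cdot)\dd\sigma ,
\]
which is \eqref{eq:layer}.
\end{proof}

\begin{theorem}[Failure of Continuous Attainment]\label{thm:sharp}
Let $\nu_1$ be any probability on $\R^N$ outside $\E_{q-1}$, and let $\sigma$ be given by Lemma~\ref{lem:thin} with $\mu=\nu_1$. Inputs not specified below are arbitrary.
\begin{enumerate}
\item[(i)] If $\eta=\sigma$, no solution is continuous. If also $\nu_2\in\E_{q-1}$, then $J_\epsilon$ has no maximizer on $\A_C$.
\item[(ii)] If $\eta$ is Lebesgue measure and $\nu_2=\sigma$, then $\phi_2$ is essentially unbounded on the unit ball for every solution. Again $J_\epsilon$ has no maximizer on $\A_C$.
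\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that a solution is continuous. Since $Y$ is compact, $\psi_1$ and $\rho$ are bounded. Under $\gamma_1$, the law of $y$ given $x$ is proportional to $g_1k(x,\cdot)\sigma$. For $|x|\ge R_n$, \eqref{eq:layer} shows that this law gives $S_n$ mass at least $b:=\inf g_1/(2\sup g_1)>0$. By \eqref{eq:thin},
\[
\nu(S_n)\ge b\,\nu_1(|x|\ge R_n)\ge bn\,\sigma(S_n).
\]
As $\sigma(S_n)>0$, this contradicts the boundedness of $\rho$.

Now let $\nu_2\in\E_{q-1}$. A maximizer on $\A_C$ would be a solution by Lemma~\ref{lem:verification}(ii). By \eqref{eq:modulus} and the first part of Lemma~\ref{lem:local}, $A_2$ would be finite and continuous. So would $\rho=g_2A_2$, and we have just excluded this.

(ii) Take a solution. We first show that $\nu$ inherits the heavy tail of $\nu_1$. By \eqref{eq:rough}, $\rho\ge e^{-\theta C_0(1+|y|^q)}$. On $\{\rho\le1\}$, we also have
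$A_1^{\lambda_1}\le\prod_{j\ne1}A_j^{-\lambda_j}\le e^{C_0(1+|y|^q)}$.
Therefore, for some $C_1$,
\[
g_1=\rho/A_1\ge e^{-C_1(1+|y|^q)}\qquad\text{a.e.\ on }\{\rho\le1\}.
\]
The set $\{\rho>1\}$ has volume at most one. Let $r$ be the radius of a ball of volume two, and let $t\in(0,1)$. Integrating over $B(tx,r)\cap\{\rho\le1\}$ gives
\[
\frac1{f_1(x)}=K_1^*g_1(x)\ge\exp\left(-\frac{((1-t)|x|+r)^q}{\epsilon}-C_1\bigl(1+(t|x|+r)^q\bigr)\right).
\]
Since $q>1$, we can choose $t$ small and then $\alpha$ so that $(1-t)^q+\epsilon C_1t^q<\alpha<1$. It follows that $f_1(x)\le C_2e^{\alpha|x|^q/\epsilon}$ for some $C_2$.

Choose $L>1$ with $[(1-1/L)^q-\alpha]L^q\ge\epsilon(C_0+1)$. If $|y|\le R$ and $|x|\ge LR$, then $|x-y|\ge(1-1/L)|x|$. Using \eqref{eq:rough} again, we find on this set that
\[
\frac{\mathrm d\gamma_1}{\mathrm d(\nu_1\otimes\nu)}(x,y)=\frac{f_1(x)k(x,y)}{A_1(y)}\le C_3e^{-R^q},\qquad C_3:=C_2e^{C_0}.
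\]
Consequently, for every $R>0$,
\begin{equation}\label{eq:lower-tail}
\nu_1(|x|\ge LR)\le\nu(|y|>R)+C_3e^{-R^q}.
\end{equation}

Suppose that $\phi_2$ is essentially bounded. Under $\gamma_2$, the law of $x$ given $y$ is proportional to $f_2k(\cdot,y)\sigma$. As in (i), \eqref{eq:layer} gives a constant $b>0$ such that
\[
\sigma(S_n)=\gamma_2(S_n\times\R^N)\ge b\,\nu(|y|\ge R_n).
\]
For $n\ge L$, we combine this with \eqref{eq:thin} and \eqref{eq:lower-tail} to get
\[
n\bigl[\sigma(S_n)+e^{-R_n^q}\bigr]\le\nu_1(|x|\ge LR_n)\le b^{-1}\sigma(S_n)+C_3e^{-R_n^q}.
\]
This is false for large $n$. Thus $\phi_2$ has no continuous version on the compact set $\spt\nu_2$, and Lemma~\ref{lem:verification}(ii) rules out a maximizer on $\A_C$.
\end{proof}

\begin{corollary}[Characterization of the Inputs]\label{cor:characterization}
For $\nu_1,\ldots,\nu_p\in\P(\R^N)$ and the cost $|x-y|^q$, $q>1$, the following are equivalent.
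\begin{enumerate}
\item[(a)] For every $\eta\in\P(\R^N)$, the functional $J_\epsilon$ has a maximizer on $\A_C$, and the barycenter has a continuous density with respect to $\eta$.
\item[(b)] There is $t>0$ such that $\int e^{t|x|^{q-1}}\dd\nu_i<\infty$ for all $i$.
\end{enumerate}
In particular, property (a) depends neither on $\epsilon$ nor on the weights.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a). If (a) holds, Lemma~\ref{lem:verification} shows that each maximizer on $\A_C$ is a solution and that its marginal $\rho\eta$ is the barycenter. So there is a continuous solution for every $\eta$. Theorem~\ref{thm:sharp}(i), applied after relabeling the inputs, gives (b).
\end{proof}

For example, let $q=2$, let $\nu_1$ be a lognormal law on the line, and let the other inputs have compact support. All moments are finite, so Theorem~\ref{thm:duality} provides a measurable maximizer for every reference probability. For the smooth reference $\sigma$, no continuous maximizer exists.

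\section{Conclusions}\label{sec:conclusions}

Compactness played two separate roles in the theory of fixed-reference barycenters. For the existence of measurable potentials it can be dropped entirely, and the exact condition is \eqref{eq:criterion}. For continuity on the full supports, it can be replaced by an exponential moment of the inputs. For Euclidean power costs, this moment is exactly what is needed for a continuous primal--dual description under every reference probability.

Some questions remain. Necessity has been proved only for Euclidean power costs, and not for the whole class in Theorem~\ref{thm:main}. We have not addressed uniqueness of solutions of \eqref{eq:system} when \eqref{eq:integrable} fails. Finally, Lemma~\ref{lem:compactness} uses the positivity of the kernels and the finiteness of $p$, so infinite costs and infinite families of inputs would need other arguments.

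\end{document}
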